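# Majority Rule and the One-Dimensional Legislature: Monopsonistic Lobbying with Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interest groups disagree on many issues, yet legislators line up on a single axis. We show that the market for legislative support can produce this pattern. Politicians choose platforms in a compact convex space of any dimension, and each lobby pays the lowest uniform wage that attracts a required share $\alpha$ of them. Suppose that costs are quadratic, the distribution of lobbies is generic, and $\alpha\ge\frac12$. If the quota is slightly uncertain, every equilibrium of a large legislature concentrates on a line: two parties hold a share $1-\alpha$ each, and the remainder sits between them. The conditions on the quota and the cost are exact. For any $\alpha<\frac12$, and for any non-quadratic cost with $\alpha<1$, collapse to a line fails on an open set of distributions in some dimension.

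**Highlights**

- With quadratic costs, generic lobbies and slight quota uncertainty, majority rule yields two equal parties in a large legislature, whatever the number of issues.
- Under the same conditions, a supermajority rule adds a center party on the same axis.
- Any quota below one half can sustain arbitrarily many dimensions.
- Short of unanimity, only quadratic costs give generic collapse in every dimension.

**Keywords:** Polarization; Lobbying; Majority rule; Dimensionality; Party formation

## 1. Introduction

The spatial theory of Hotelling (1929) and Downs (1957) places politicians on a line. This assumption fits the data well: one dimension accounts for most roll-call voting in the U.S. Congress (Poole and Rosenthal, 1997). Yet the interests that petition a legislature differ on taxes, trade, energy and much else. Why should hundreds of politicians, each free to combine positions on these issues, form two camps on one axis?

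Existing answers often work through beliefs. Disagreement can become one-dimensional through debate between two groups (Spector, 2000) or through repeated social influence (DeMarzo et al., 2003). Models of strategic positioning explain which direction two competitors select (Irmen and Thisse, 1998; McMurray, 2023), but two positions always lie on a line. Osborne and Tourky (2008) obtain at most two parties from many politicians, assuming economies of party size and a single issue.

Shum (2025) offers a different starting point. In his model a benefactor buys the support of two politicians at a common wage, set by the more distant one. With benefactors uniform on $[0,1]$, the resulting rents move the politicians to the quartiles. He leaves larger legislatures and non-unanimous quotas open. His mechanism also raises a question that cannot be asked with two politicians or one issue: can lobbying create the axis along which it polarizes?

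This paper shows that it can, and determines when. Let costs be quadratic and let benefactors need at least half of a large legislature. For a generic distribution of benefactors, in any dimension, all equilibria approach the same configuration on a line, provided that the quota is slightly uncertain or strategies are symmetric. The distribution need not be symmetric or unimodal, and issues need not be correlated. The model has no voters and no benefits of party membership. Conversely, for quotas short of unanimity, such a theorem holds for no lower quota and no other cost function.

The analysis borrows several tools. When two supporters are needed, payoffs are those of spatial price discrimination, where Lederer and Hurter (1986) link equilibrium to cost minimization. For larger quotas, the corresponding objective appears in higher-order coverage control (Jiang et al., 2015). Our passage to large legislatures adapts efficiency arguments of Swinkels (2001), Vetta (2002) and Feldman et al. (2016). The limit problem is the standard linear relaxation of $k$-means clustering, which is inexact even in the plane (Grandoni et al., 2022). The main new step is an identity showing that, with two centers, this relaxation is exact for every distribution.

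## 2. Model

The ideology space is a compact convex set $X\subset\mathbb R^d$. A benefactor's ideology $b$ has distribution $\nu$ on $X$, which is not a point mass, and mean $\bar b$. There are $n\ge2$ identical politicians, who simultaneously choose platforms $x=(x_1,\dots,x_n)\in X^n$.

Supporting $b$ from platform $y$ costs $c_y(b)=c(|y-b|)$. The function $c$ is continuous and strictly increasing on $[0,\infty)$, with $c(0)=0$. Write $\bar c=c(\operatorname{diam}X)$. The cost is *quadratic* if it is a multiple of $t^2$, in which case we normalize it to $c(t)=t^2$.

Each benefactor needs $k\in\{2,\dots,n\}$ supporters and pays the lowest uniform wage that attracts them. If $c_{(1)}\le\dots\le c_{(n)}$ are the politicians' ordered costs at $b$, this wage is $c_{(k)}$. Politician $i$ therefore earns

$$U_i(x)=\mathbb E\,(c_{(k)}-c_{x_i})_+ ,\tag{1}$$

where $t_+=\max\{t,0\}$. Shum's setting is $n=k=2$ with $\nu$ uniform on $[0,1]$. We also allow $k$ to be random, independent of $b$ and of the platforms. It is then realized after platforms are chosen, and (1) averages over it.

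An *$\varepsilon$-equilibrium* is a distribution over profiles under which no politician gains more than $\varepsilon$ in expectation by switching to a fixed platform. This is the coarse correlated notion, so it includes pure, mixed and correlated equilibria. The *legislature* is the distribution of platforms, $\mu_x=\frac1n\sum_i\delta_{x_i}$. Distributions on $X$ carry the weak topology, metrized by the Wasserstein distance.

Fix $\alpha\in(0,1]$. A sequence of $\varepsilon_n$-equilibria, with $n\to\infty$ and quotas $k_n$, is *$\alpha$-admissible* if $\varepsilon_n\to0$, $k_n/n\to\alpha$ in probability, and at least one of the following holds.

- **(U)** The exact quota is uncertain: $\max_j\Pr(k_n=j)\to0$.
- **(S)** Platforms are independent and identically distributed, and $\alpha<1$.

Condition (U) holds if benefactors seek a safety margin that is uniform over a growing number of seats, however slowly that number grows. Condition (S) covers symmetric mixed equilibria with a known quota.

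Finally, let $D_j$ be the least expected cost of serving benefactors from $j$ platforms:

$$D_j=\min_{y_1,\dots,y_j\in X}D(y_1,\dots,y_j),\qquad D(y_1,\dots,y_j)=\mathbb E\min_{i\le j} c_{y_i}.$$

With quadratic costs, a pair $\{a,a'\}$ attaining $D_2$ is a *principal pair* (Flury, 1990). It consists of the means of the two camps in a least-squares split of the benefactors. We put $r^2=D_1-D_2$ and call $\nu$ *regular* if its principal pair is unique. Regularity is generic: regular distributions form a dense $G_\delta$ set (Appendix E).

## 3. Results

### 3.1. Benchmark

Two comparisons isolate the role of the quota. First, suppose that wages are fixed and cover all costs. Each politician then minimizes her expected cost. With quadratic costs, the whole legislature locates at $\bar b$.

Second, restore wage setting but let $k=2$. Every profile attaining $D_n$ is then an equilibrium, as in Lederer and Hurter (1986). Since $D_n\to0$, these profiles become dense in the support of $\nu$. The legislature has as many dimensions as the interests it serves. Monopsony can thus separate politicians without aligning them.

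### 3.2. Payoff Intuition

Let $c^{-i}_{(j)}$ denote the ordered costs of politicians other than $i$. She earns a rent exactly when she undercuts $c^{-i}_{(k-1)}$, and that cost then sets the wage. Hence

$$(c_{(k)}-c_{x_i})_+=(c^{-i}_{(k-1)}-c_{x_i})_+=\sum_{j<k}c^{-i}_{(j)}-\sum_{j<k}c_{(j)}.\tag{2}$$

The first sum does not depend on $x_i$. Each politician therefore seeks to lower the potential $\Phi(x)=\mathbb E\sum_{j<k}c_{(j)}$. Any minimizer of $\Phi$ is a pure equilibrium, so admissible sequences exist.

With quadratic costs, consider the wage schedule

$$w^*(b)=|b-\bar b|^2+r^2.$$

Give each platform $y\ne\bar b$ a *mirror* $y'$ on the opposite side of $\bar b$, with $|y-\bar b|\,|y'-\bar b|=r^2$. Apart from ties, every benefactor's wage attracts exactly one of $y$ and $y'$. We show that the most profitable platforms at this wage are the mean and the members of principal pairs. The two members of such a pair are mirrors of each other.

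Two equal parties at a principal pair therefore supply every benefactor with half of the legislature, which is what majority rule demands. A higher quota is met by adding centrists, whom every benefactor hires. A lower quota leaves the two parties with excess supply. Politicians may then do better by serving narrower interests away from the axis.

### 3.3. Equilibrium

We begin with an exact result for a legislature of any size.

**Theorem 1.** *Let costs be quadratic and let the quota be a fixed $k\ge n/2+1$. For every $\nu$ and every principal pair $\{a,a'\}$, the following profile is a pure equilibrium: $n-k+1$ politicians at $a$, $n-k+1$ at $a'$, and $2k-n-2$ at $\bar b$. The point $\bar b$ lies strictly between $a$ and $a'$. This profile minimizes $\Phi$, and for regular $\nu$ it is the only minimizer up to relabeling.*

Our main result shows that large legislatures reach this configuration without any appeal to potential minimization.

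**Theorem 2.** *Let costs be quadratic, let $\nu$ be regular with principal pair $\{a,a'\}$, and let $\alpha\in[\frac12,1]$. Along every $\alpha$-admissible sequence, the legislature converges in probability to*

$$\mu^*_\alpha=(1-\alpha)\,\delta_a+(2\alpha-1)\,\delta_{\bar b}+(1-\alpha)\,\delta_{a'}.$$

*In particular, under simple majority rule the limit consists of two parties of equal size.*

Appendices A and B contain the proofs. The underlying error bound is linear in $\varepsilon$. The conclusion therefore holds approximately after any uniformly small change in payoffs, such as a weak electoral motive or a small departure from quadratic costs. Some condition like (U) or (S) is needed: with a known majority quota, a four-party equilibrium can persist in arbitrarily large legislatures (Appendix E).

For an example, let benefactors be uniform on a box with one side strictly longer than the others. The two parties locate at the quartiles of the longest side and agree on the midpoint of every other side (Appendix E). Shum's quartiles thus reappear with many politicians and many issues, even when the leading issue is only slightly more divisive than the rest.

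Below one half, the outcome can be entirely different.

**Theorem 3.** *Let costs be quadratic. Fix $\alpha\in(0,\frac12)$, an integer $N\ge2/\alpha$, and $\rho>0$. There are a space $X\subset\mathbb R^{N-1}$, a regular $\nu$, and $N$ points at mutual distance one with the following property. Along every $\alpha$-admissible sequence, with probability tending to one, each of these points has a share greater than*

$$\frac{1}{N+2/(1-2\alpha)}$$

*of the politicians within distance $\rho$.*

For large $N$, almost all seats belong to $N$ nearly equal parties spanning $N-1$ dimensions. By Theorem 2, the same benefactors produce two parties under majority rule. Our last result shows that neither the quota condition nor the cost condition in Theorem 2 can be relaxed.

**Theorem 4.** *Let $\alpha\in(0,1)$. Suppose that $\alpha<\frac12$ or that $c$ is not quadratic. Then there are a space $X$ and a nonempty open set of distributions on $X$, each with the following property. For some $\rho>0$, along every $\alpha$-admissible sequence, the politicians' average distance from every line exceeds $\rho$ with probability tending to one. If $\alpha<\frac12$, the space can be planar.*

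Theorems 3 and 4 are proved in Appendices C and D. Together, Theorems 2 and 4 give a characterization for $\alpha\in(0,1)$. Admissible equilibria collapse to a line for generic distributions in every dimension **if and only if $\alpha\ge\frac12$ and costs are quadratic.**

## 4. Discussion

Under the conditions of Theorem 2, the axis is the direction of the best two-way split of the benefactors. The two wings have equal size even when their camps do not. Instead, the party of the smaller camp is more extreme: a camp of mass $p$ is served at distance $r\sqrt{(1-p)/p}$ from the mean. Gradual changes in interests can also cause abrupt realignment. In the box example, the axis turns through a right angle as soon as another side becomes the longest.

We have not treated coordination among politicians or quotas that differ widely across benefactors. Our counterexamples for non-quadratic costs use a dimension that depends on the cost. We do not determine which costs guarantee collapse in a fixed dimension.

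## Appendix A. Large Legislatures

This appendix allows any cost function. For a distribution $\mu$ on $X$, define the cost of its cheapest share $\alpha$:

$$C_\alpha(\mu,b)=\min\Big\{\int c_y(b)\,d\mu'(y):\ 0\le\mu'\le\mu,\ \mu'(X)=\alpha\Big\},\qquad C_\alpha(\mu)=\mathbb E\,C_\alpha(\mu,b).$$

For every real $w$ and feasible $\mu'$, we have $\int(w-c_y)\,d\mu'\le\int(w-c_y)_+\,d\mu$. Equality holds exactly when $\mu'$ equals $\mu$ on $\{y:c_y<w\}$ and vanishes on $\{y:c_y>w\}$. Thus

$$C_\alpha(\mu,b)\ge\alpha w-\int(w-c_y(b))_+\,d\mu(y),\tag{A.1}$$

with equality if and only if $\mu\{c_y<w\}\le\alpha\le\mu\{c_y\le w\}$. This is the usual variational formula for a tail mean (Rockafellar and Uryasev, 2000).

Some $w\in[0,\bar c]$ gives equality. So $C_\alpha(\mu,b)$ is a maximum over $[0,\bar c]$ of a jointly continuous function, and $C_\alpha(\mu)$ is jointly continuous in $(\mu,\nu)$. Its set of minimizers $\mathcal M_\alpha$ is therefore nonempty, compact and upper hemicontinuous in $\nu$.

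**Lemma 1.** *In every $\varepsilon$-equilibrium,*

$$\mathbb E\,C_\alpha(\mu_x)-\min C_\alpha\le\varepsilon+\mathbb E[c_{(k)}-c_{(k-1)}]+\bar c\;\mathbb E\Big|\frac{k-1}{n}-\alpha\Big|.\tag{A.2}$$

*Along every $\alpha$-admissible sequence, the distance from $\mu_x$ to $\mathcal M_\alpha$ tends to zero in probability.*

*Proof.* Put $\beta=(k-1)/n$ and fix $\mu\in\mathcal M_\alpha$. For each realization of $(x,b,k)$, the average rent is

$$\frac1n\sum_i(c_{(k)}-c_{x_i})_+=\beta c_{(k)}-C_\beta(\mu_x,b).$$

Let politician $i$ deviate to an independent draw from $\mu$. By (2), the inequality $c^{-i}_{(k-1)}\ge c_{(k-1)}$, and (A.1), she earns at least

$$\int(c_{(k-1)}-c_y)_+\,d\mu(y)\ge\beta c_{(k-1)}-C_\beta(\mu,b).$$

Averaging the equilibrium inequalities over $i$ gives

$$\mathbb E[C_\beta(\mu_x)-C_\beta(\mu)]\le\varepsilon+\mathbb E[c_{(k)}-c_{(k-1)}].$$

As functions of $\beta$, both $C_\beta(\mu_x)$ and $C_\beta(\mu)$ have slopes in $[0,\bar c]$. Their difference is $\bar c$-Lipschitz, which proves (A.2).

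Along an admissible sequence, the first and last terms on the right of (A.2) vanish. It remains to bound the middle term.

*Case (U).* For fixed $(x,b)$, the gaps $c_{(j)}-c_{(j-1)}$ sum to at most $\bar c$. Since $k$ is independent of $(x,b)$, the term is at most $\bar c\max_j\Pr(k=j)$.

*Case (S).* Given $(b,k)$, the expected gap is

$$\int_0^{\bar c}\Pr(\text{exactly }k-1\text{ costs are at most }t)\,dt.$$

The count is binomial, and this probability is largest when the success probability is $\beta$. By Stirling's formula it is $O\big((n\beta(1-\beta))^{-1/2}\big)$. The gap is bounded and $\beta\to\alpha\in(0,1)$ in probability, so the term vanishes.

Hence the nonnegative variable $C_\alpha(\mu_x)-\min C_\alpha$ tends to zero in mean. By compactness, it is bounded away from zero outside any neighborhood of $\mathcal M_\alpha$. Markov's inequality completes the proof. ∎

## Appendix B. Proofs of Theorems 1 and 2

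Let costs be quadratic and translate so that $\bar b=0$. Then $D_1=\mathbb E|b|^2$. Projection onto $X$ increases no distance to a point of $X$, so $D_2$ is also the minimum of $D$ over pairs in $\mathbb R^d$.

For an event $A$ of probability $p\in(0,1)$, put

$$v=\mathbb E[b\,1_A],\qquad B(A)=\frac{|v|^2}{p(1-p)}.$$

Set $B(A)=0$ when $p\in\{0,1\}$. For $0<p<1$, completing squares gives

$$\mathbb E[1_Ac_{y_1}+1_{A^c}c_{y_2}]=D_1-B(A)+p\Big|y_1-\frac vp\Big|^2+(1-p)\Big|y_2+\frac v{1-p}\Big|^2.$$

The minimum of the left side over all events is $D(y_1,y_2)$. Therefore

$$r^2=\max_AB(A),\tag{B.1}$$

which is positive because $\nu$ is not a point mass. The minimizing pairs are exactly the conditional means $a=v/p$ and $a'=-v/(1-p)$ of the maximizing events. They lie in $X$ and satisfy

$$|a|^2=r^2\,\frac{1-p}{p},\qquad a'=-\frac{r^2}{|a|^2}\,a.\tag{B.2}$$

Define the surplus and the expected rent at the wage $w^*$ by

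$$g_y(b)=w^*(b)-c_y(b)=r^2-|y|^2+2y\cdot b,\qquad R(y)=\mathbb E\,(g_y)_+.$$

**Lemma 2.** *For $y\ne0$, let $\lambda=r^2/|y|^2$ and $y'=-\lambda y$. Then $g_{y'}=-\lambda g_y$, and*

$$(1+\lambda)\big(r^2-R(y)\big)=D(y,y')-D_2.\tag{B.3}$$

*Consequently $R\le r^2$, with equality exactly at $0$ and at members of principal pairs.*

*Proof.* Since $|y'|^2=\lambda r^2$ and $\lambda|y|^2=r^2$,

$$g_{y'}=r^2-\lambda r^2-2\lambda\,y\cdot b=-\lambda g_y.$$

It follows that $(g_y)_++(g_{y'})_+=\max\{g_y,g_{y'}\}$. Taking expectations and using $\mathbb Ew^*=D_2+2r^2$ gives

$$R(y)+R(y')=2r^2-\big(D(y,y')-D_2\big).$$

Also $\mathbb Eg_y=r^2-|y|^2$, so

$$R(y')=\lambda\,\mathbb E(-g_y)_+=\lambda\big(R(y)-\mathbb Eg_y\big)=r^2-\lambda\big(r^2-R(y)\big).$$

Substitution yields (B.3). Its right side is nonnegative and vanishes exactly when $\{y,y'\}$ is principal. By (B.2), every principal pair has this form. Finally, $g_0\equiv r^2$. ∎

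Apply (A.1) with $w=w^*(b)$, take expectations, and use Lemma 2. For every $\alpha$ and $\mu$,

$$C_\alpha(\mu)\ge\alpha(D_1+r^2)-\int R\,d\mu\ge\alpha D_1-(1-\alpha)r^2.\tag{B.4}$$

A legislature $\mu$ attains the final bound if and only if both of the following hold:

1. $\mu$ is concentrated on $0$ and members of principal pairs;
2. $\mu\{y:g_y(b)>0\}\le\alpha\le\mu\{y:g_y(b)\ge0\}$ for $\nu$-almost every $b$.

**Lemma 3.** *If $\alpha\ge\frac12$, then $\mu^*_\alpha\in\mathcal M_\alpha$ for every choice of principal pair. If $\nu$ is also regular, then $\mathcal M_\alpha=\{\mu^*_\alpha\}$.*

*Proof.* We have $g_0>0$, while $g_a$ and $g_{a'}$ have opposite signs or both vanish. So $\mu^*_\alpha$ satisfies conditions 1 and 2 and attains (B.4). Every other minimizer $\mu$ must then satisfy both conditions too.

For regular $\nu$, condition 1 confines $\mu$ to $\{a,0,a'\}$. Since $R(a)>0$, we have $g_a>0>g_{a'}$ with positive probability. Condition 2 then gives $\mu(\{a,0\})=\alpha$, so $\mu(\{a'\})=1-\alpha$. By the same argument, $\mu(\{a\})=1-\alpha$. ∎

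*Proof of Theorem 1.* Take $\alpha=(k-1)/n\ge\frac12$. Then $\Phi(x)=nC_\alpha(\mu_x)$, and the stated profile has $\mu_x=\mu^*_\alpha$. By Lemma 3 it minimizes $\Phi$, uniquely up to relabeling when $\nu$ is regular. By (2) it is an equilibrium. By (B.2) the mean lies strictly between $a$ and $a'$. ∎

*Proof of Theorem 2.* Combine Lemmas 1 and 3. ∎

## Appendix C. Proof of Theorem 3

We use benefactors who each favor $s$ out of $N$ causes. Let $2\le s\le N-2$ and $\pi=s/N$. Let $\xi$ be uniform on the vectors in $\{0,1\}^N$ with exactly $s$ ones, and put $b=\xi-\pi\mathbf 1$. This vector lies in $\mathbf 1^\perp$ and has mean zero. Its covariance on that subspace is $\kappa I$, where $\kappa=\pi(1-\pi)N/(N-1)$.

**Lemma 4.** *Every event $A$, on any probability space carrying $\xi$, satisfies $B(A)\le\kappa$. Up to null sets, equality holds exactly for the events $\{\xi_j=1\}$ and $\{\xi_j=0\}$.*

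*Proof.* By Cauchy–Schwarz,

$$|v|^2=\mathbb E[(v\cdot b)(1_A-p)]\le|v|\sqrt{\kappa p(1-p)}.$$

So $B(A)\le\kappa$, and equality requires $1_A-p=\gamma\cdot b$ for some nonzero $\gamma\perp\mathbf 1$. Conversely, such an event has $v=\kappa\gamma$ and $p(1-p)=\kappa|\gamma|^2$, so $B(A)=\kappa$. The listed events have this form.

For any event of this form, $\gamma\cdot\xi$ takes only two values. If $\gamma$ had three distinct entries, moving a single one among those coordinates would produce three values. If $\gamma$ had two distinct entries, each occurring at least twice, moving two ones among four such coordinates would also produce three values. In both cases the other coordinates can be held fixed, because $2\le s\le N-2$. Hence all but one entry of $\gamma$ agree, and $A$ depends on a single $\xi_j$. ∎

*Proof of Theorem 3.* Take $s=\lfloor\alpha N\rfloor$, so that $2\le s<N/2$. Let $X$ be the convex hull of the support of $b$. By Lemma 4 and (B.1), $r^2=\kappa$. The principal pairs are $\{a_j,a_j'\}$ for $j=1,\dots,N$, where

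$$a_j=\frac\kappa\pi\Big(e_j-\frac{\mathbf 1}{N}\Big),\qquad g_{a_j}(b)=\frac\kappa\pi(2\xi_j-1).$$

Give masses $t_0$, $t_j$, $t_j'$ to the points $0$, $a_j$, $a_j'$. Condition 2 of Appendix B becomes

$$t_0+\sum_j\big[t_j\xi_j+t_j'(1-\xi_j)\big]=\alpha\quad\text{for every }\xi.$$

Exchanging a one and a zero in $\xi$ shows that $t_j-t_j'$ is a constant $\theta$. With $S=\sum_jt_j'$, the remaining requirements are

$$t_0+S+s\theta=\alpha,\qquad t_0+2S+N\theta=1.\tag{C.1}$$

They have a nonnegative solution, namely $t_0=0$, $\theta=(1-2\alpha)/(N-2s)\le1/N$, and $t_j'=(1-N\theta)/(2N)$. So the bound (B.4) is attained, and every minimizer satisfies (C.1). Eliminating $S$ and using $s>\alpha N-1$ gives

$$t_j\ge\theta=\frac{1-2\alpha+t_0}{N-2s}>\frac1{N+2/(1-2\alpha)}.$$

Rescale so that the $a_j$ are at mutual distance one. Let $O$ be the set of legislatures giving more than this last share to the open $\rho$-ball around each $a_j$. Then $O$ is open and contains $\mathcal M_\alpha$. By upper hemicontinuity, it contains the minimizers for all nearby distributions. Some of these distributions are regular (Appendix E). Choose one and apply Lemma 1. ∎

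## Appendix D. Proof of Theorem 4

Call a legislature *collinear* if it is supported on a line. Collinear legislatures form a compact set. It suffices to find $X$ and $\nu$ with

$$\min_\mu C_\alpha(\mu)<\min_{\mu\text{ collinear}}C_\alpha(\mu).\tag{D.1}$$

Indeed, both sides are continuous in $\nu$, so (D.1) then holds on an open set. The average distance to the best-fitting line is continuous in $\mu$, and under (D.1) it is positive on the compact set $\mathcal M_\alpha$. Lemma 1 then gives the theorem.

We first bound the cost of collinear legislatures. For $t\in(0,\alpha)$, let $N_t$ count the numbers $t,t+\alpha,t+2\alpha,\dots$ below one. Let $\omega_j$ be the length of $\{t:N_t=j\}$. Then $\sum_j\omega_j=\alpha$ and $\sum_jj\omega_j=1$. Let $D_j^{\rm line}\ge D_j$ be the minimum of $D$ over collinear $j$-tuples in $X$.

**Lemma 5.** *Every collinear $\mu$ satisfies $C_\alpha(\mu)\ge\sum_j\omega_jD_j^{\rm line}$. Moreover, $\min C_\alpha\le\sum_j\omega_jD_j$.*

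*Proof.* Let $Q$ be the quantile function of $\mu$ along its line. For fixed $b$, the sublevel sets of $u\mapsto c_{Q(u)}(b)$ are intervals. The cheapest share $\alpha$ can therefore be taken to be an interval of quantiles of length $\alpha$. For almost every $t$, this interval contains exactly one of $t,t+\alpha,\dots$. Hence

$$C_\alpha(\mu,b)\ge\int_0^\alpha\min_{0\le i<N_t}c_{Q(t+i\alpha)}(b)\,dt.$$

Taking expectations proves the first claim. For the second, place mass $\omega_j$ on each entry of an optimal $j$-tuple, for every $j$. Each benefactor obtains a share $\alpha$ by taking the nearest entry of each tuple. ∎

**Case A: $\alpha<\frac12$.** Since $\sum_jj\omega_j>2\sum_j\omega_j$, some $j\ge3$ has $\omega_j>0$. Let $X$ be a triangle and let $\nu$ be uniform on its vertices. Then $D_j=0<D_j^{\rm line}$ for every $j\ge3$, and Lemma 5 gives (D.1).

**Case B: $\frac12\le\alpha<1$ and $c$ is not quadratic.** Here $\omega_1=2\alpha-1$ and $\omega_2=1-\alpha$. We shall construct $X$, $\nu$ and a legislature $\mu_0$ with

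$$2C_{1/2}(\mu_0)<D_2.\tag{D.2}$$

Given these, let $y_0$ attain $D_1$ and put $\mu=2(1-\alpha)\mu_0+(2\alpha-1)\delta_{y_0}$. Then

$$C_\alpha(\mu)\le2(1-\alpha)C_{1/2}(\mu_0)+(2\alpha-1)D_1<\omega_2D_2+\omega_1D_1,$$

and (D.1) follows from Lemma 5. The construction has four optimal splits of the benefactors into halves. In each split one half is cheaper to serve, and the four cheaper halves cover every benefactor twice.

*Step 1: smoothing the cost.* The function $\phi(t)=c(\sqrt t)$ is not affine. So there is a smooth probability density $h$, compactly supported in $(0,\infty)$, with $\int\phi h''\ne0$. Otherwise the distributional second derivative of $\phi$ would vanish, since every test function is a difference of nonnegative ones.

Let $T$ have density $h$, and let $\bar T$ bound its support. Define

$$\phi_0=\mathbb E\,\phi(T),\qquad\psi(t)=\mathbb E\,\phi(T+t)-\phi_0.$$

Then $\psi$ is smooth, $\psi(0)=0$, $\psi'(0)=\int h\,d\phi>0$, and $\psi''(0)=\int\phi h''\ne0$.

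*Step 2: four optimal splits.* Draw an ordered pair of distinct indices from $\{1,2,3,4\}$ uniformly. Let $z\in\mathbb R^4$ equal $1+\tau$ at the first index, $1-\tau$ at the second, and $-1$ elsewhere. Put $A_j=\{z_j>0\}$, and compute $B$ with $z$ in place of $b$.

At $\tau=0$, Lemma 4 with $(N,s)=(4,2)$ shows that $B$ is maximized exactly by the four events $A_j$ and their complements. There are finitely many events, and these eight remain tied by symmetry as $\tau$ varies. So they are still exactly the maximizers for some $\tau\in(0,1)$, which we now fix.

Let $K$ be the convex hull of the support of $z$. For $\eta>0$, define

$$f(A)=\min_{y\in K}\mathbb E\big[1_A\,\psi(\eta^2|y-z|^2)\big].$$

For nonempty $A$, write $m_A=\mathbb E[z\mid A]$. As $\eta\to0$,

$$f(A)=\psi'(0)\,\eta^2\,\mathbb E\big[1_A|z-m_A|^2\big]+\tfrac12\psi''(0)\,\eta^4\,\mathbb E\big[1_A|z-m_A|^4\big]+o(\eta^4).\tag{D.3}$$

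For the upper bound, take $y=m_A$ in the Taylor expansion, which is uniform on $K$. For the lower bound, note that $m_A$ uniquely minimizes the leading term. The minimizers therefore tend to $m_A$, and their fourth-order coefficient converges to the one shown.

The leading term of $f(A)+f(A^c)$ is $\psi'(0)\eta^2(\mathbb E|z|^2-B(A))$. Hence, for small $\eta$, symmetry gives

$$\min_A\,[f(A)+f(A^c)]=f(A_1)+f(A_1^c).\tag{D.4}$$

Now $m_{A_1}=-m_{A_1^c}=(1,-\frac13,-\frac13,-\frac13)$. Put $H=\frac83+2\tau^2$. On $A_1^c$, the squared distance from $z$ to its conditional mean is always $H$. On $A_1$, it is $H\pm\frac83\tau$ with equal probabilities. By (D.3),

$$f(A_1)-f(A_1^c)=\tfrac{16}9\,\psi''(0)\,\tau^2\eta^4+o(\eta^4).$$

Fix $\eta$ so small that (D.4) holds and $f(A_1)\ne f(A_1^c)$.

*Step 3: returning to the original cost.* Let $J$ be uniform on $\{1,\dots,M\}$, with $z$, $T$ and $J$ independent. Set

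$$b=(\eta z,\ \sqrt T\,e_J),\qquad X=\eta K\times\{\zeta\in\mathbb R^M:|\zeta|^2\le\bar T\}.$$

Conditional on $z$, the platform $(\eta y,0)$ has expected cost $\phi_0+\psi(\eta^2|y-z|^2)$.

Choose whichever of the families $(A_j)$ and $(A_j^c)$ has the smaller value of $f$. For each of its four events, let $\mu_0$ place mass $\frac14$ at a platform $(\eta y,0)$ with $y$ attaining $f$. Every outcome belongs to exactly two of these events, so assigning the corresponding platforms gives each benefactor a share $\frac12$. Thus

$$2C_{1/2}(\mu_0)\le\phi_0+2\min\{f(A_1),f(A_1^c)\}.\tag{D.5}$$

For any platform $(\eta y,\zeta)\in X$, the squared distance to $b$ is at least

$$\eta^2|y-z|^2+T-2\sqrt{\bar T}\,|\zeta_J|,$$

and $\mathbb E\zeta_J^2\le\bar T/M$. All squared distances lie in a bounded interval independent of $M$, on which $\phi$ is increasing and uniformly continuous. The platform's cost is therefore at least $\phi(T+\eta^2|y-z|^2)$ minus a nonnegative error. The mean of this error tends to zero as $M\to\infty$, uniformly over platforms.

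Which of two points of $K$ is nearer to $z$ does not depend on $T$. Hence (D.4) gives

$$D_2\ge\phi_0+f(A_1)+f(A_1^c)-o(1)\qquad(M\to\infty).$$

Since $f(A_1)\ne f(A_1^c)$, this exceeds the right side of (D.5) for large $M$. That proves (D.2) and the theorem. ∎

## Appendix E. Genericity and Examples

Costs are quadratic throughout this appendix.

**Regularity is generic.** Give unordered pairs the Hausdorff metric. The set of principal pairs is compact and upper hemicontinuous in $\nu$. For each $j$, the distributions for which it has diameter below $1/j$ therefore form an open set. The regular distributions are the intersection of these sets.

For density, let $\{a,a'\}$ be principal for $\nu$ and take $t\in(0,1)$. Under $(1-t)\nu+\frac t2(\delta_a+\delta_{a'})$, this pair minimizes the cost of the first component and is the only pair with zero cost for the second. So the mixture is regular.

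**The box.** Center the box at zero and let its side lengths be $\ell_1>\ell_2\ge\dots\ge\ell_d$. Take an event $A$ with $v\ne0$, and put $u=v/|v|$ and $Y=u\cdot b$. Then $|v|\le\mathbb E[Y1_{\{Y>q\}}]$, where $\Pr(Y>q)=p$.

The law of $Y$ is symmetric and log-concave, hence unimodal. By Khintchine's theorem (Feller, 1971, §V.9), such a law is that of $VZ$, with $V$ uniform on $[-1,1]$ and $Z\ge0$ independent of $V$. Put $P=\Pr(VZ>q\mid Z)$. Then $\mathbb E[V1_{\{VZ>q\}}\mid Z]\le P(1-P)$. By Cauchy–Schwarz, the bound $P(1-P)\le\frac14$, and Jensen's inequality,

$$|v|^2\le\mathbb EZ^2\;\mathbb E[P^2(1-P)^2]\le\tfrac34\,\mathbb EY^2\;p(1-p).$$

Thus $B(A)\le\ell_1^2/16$, strictly unless $u=\pm e_1$. When $u=\pm e_1$, we have $B(A)\le\ell_1^2\,p(1-p)/4$, so equality also requires $p=\frac12$. Halving the longest side attains the bound. The unique principal pair is therefore $\pm(\ell_1/4)e_1$.

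**Why (U) or (S) is needed.** Let $X$ be the ball of radius two in $\mathbb R^3$, and let $\nu$ be uniform on the six points $\pm e_j$. Take $n=4L$ and $k=2L+1$. Place $L$ politicians at each of the four points $\frac13(s_1,s_2,s_3)$ with $s_j=\pm1$ and $s_1s_2s_3=1$. Each benefactor faces two blocs with cost $\frac23$ and two with cost $2$.

Consider a politician at $\frac13(1,1,1)$. Her threshold $c^{-i}_{(k-1)}$ is $2$ at each $e_j$ and $\frac23$ at each $-e_j$. By (2), a best response amounts to choosing a set $F$ of benefactors and locating at its centroid. If $F$ is nonempty and contains $m_+$ of the points $e_j$ and $m_-$ of the points $-e_j$, this yields

$$\frac16\Big(m_+-\frac{m_-}3+\frac{\big|\sum_{b\in F}b\big|^2}{|F|}\Big).$$

The last fraction is at most one. So the unique best set is $\{e_1,e_2,e_3\}$, whose centroid is her current platform. By symmetry, the profile is an equilibrium.

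Now stretch the six points and the platforms by a factor $1+t$ along $(1,1,1)$. The finitely many strict comparisons above do not depend on $L$, and they survive for small $t>0$. Before stretching, Cauchy–Schwarz gives $B\le\frac13$, with equality only if $1_A$ is affine in $v\cdot b$. After stretching, $B\le(1+t)^2/3$, and equality also requires $v$ to be parallel to $(1,1,1)$. Only the split into the points $e_j$ and the points $-e_j$ qualifies. The stretched distribution is thus regular, yet for every $L$ it has a pure equilibrium with four equal parties at the vertices of a tetrahedron.
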